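# Uniform null-controllability of fast-slow reaction-diffusion systems: critical scaling and minimal time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a $2\times2$ reaction-diffusion system with an internal control in the first equation. The second equation has principal part $\tau\partial_t-\sigma\Delta$, with $0<\tau\le1$ and $\sigma>0$. It is damped, and it is coupled to the first one in the control region. Each component satisfies a Dirichlet or a Neumann condition. For constant coefficients and a control region which is not dense, we prove two-sided bounds for the logarithm of the cost of null controls in small time, valid for all $(\tau,\sigma)$. They show that, as $\tau\to0$, the cost stays bounded in every time if and only if $\sigma/\tau^2\to+\infty$. On the critical curves $\sigma=\kappa^2\tau^2$, uniform controllability requires a positive time, although the system has no transport term. When the two boundary conditions agree, we compute this time exactly on intervals and on balls controlled from an outer shell. The upper bound holds for Lipschitz coefficients. It extends to local controllability to Lipschitz trajectories, for $C^2$ reactions satisfying the same damping and coupling conditions. We also answer the two open questions of Hernández-Santamaría and Le Balc'h on the Neumann system and the shadow system.

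## 1. Introduction

### 1.1. Motivation

When one species in a reaction-diffusion model relaxes much faster than the other, it is usually eliminated. Depending on its relaxation time $\tau$ and its diffusivity $\sigma$, one obtains a parabolic-elliptic system, a shadow system, a nonlocal equation or a single local equation. For control problems, the basic question is whether the cost of controlling the full system stays bounded in the limit.

Positive answers are known for $\tau\to0$ with $\sigma$ fixed [BCS, CSG, CSGP, FLM], and for $\sigma\to+\infty$ with $\tau$ fixed [HSZ, HSPG]. Hernández-Santamaría and Le Balc'h [HSLB] treated the whole range $\tau<1<\sigma$ near the zero state, for a special class of reactions, with a Dirichlet condition on the slow component and a Neumann condition on the fast one. They left open the pure Neumann problem and the corresponding shadow system.

In all these works $\sigma$ is bounded from below. At $\sigma=0$ the linear system is a heat equation with memory, a class in which null-controllability is known to fail [GI]. In this paper we locate the transition between the two behaviours.

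### 1.2. Problem formulation and main results

Let $\Omega\subset\mathbb R^N$, $N\ge1$, be a smooth bounded domain, let $\omega\subset\Omega$ be open and nonempty, and set $Q_T=(0,T)\times\Omega$. For $(\tau,\sigma)\in(0,1]\times(0,+\infty)$ we consider

$$
\begin{cases}
\partial_tu-\Delta u=f(u,v)+h1_\omega&\text{in }Q_T,\\
\tau\partial_tv-\sigma\Delta v=g(u,v)&\text{in }Q_T,\\
\mathcal B_1u=\mathcal B_2v=0&\text{on }(0,T)\times\partial\Omega,\\
(u,v)(0)=(u_0,v_0)&\text{in }\Omega.
\end{cases}\tag{1.1}
$$

Each $\mathcal B_i$ is either the Dirichlet or the Neumann boundary operator. We begin with the linear system

$$
\partial_tu-\Delta u=au+bv+h1_\omega,\qquad \tau\partial_tv-\sigma\Delta v=cu+dv,\tag{1.2}
$$

with the same boundary and initial conditions. The coefficients are real. We assume that, for some $M\ge1$,

$$
\|(a,b,c,d)\|_{W^{1,\infty}(Q_T)}\le M,\qquad d\le-\tfrac1M\ \text{ in }Q_T,\qquad |c|\ge\tfrac1M\ \text{ in }(0,T)\times\omega.\tag{H}
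$$

As in [HSLB], states are measured by $\|(u,v)\|_\tau^2=\|u\|_{L^2(\Omega)}^2+\tau\|v\|_{L^2(\Omega)}^2$. The *cost* $K(T,\tau,\sigma)$ is the least constant $K$ such that every datum of (1.2) can be driven to $0$ at time $T$ with $\|h\|_{L^2((0,T)\times\omega)}\le K\|(u_0,v_0)\|_\tau$. It is nonincreasing in $T$. We define

$$
\mathcal R(T)=\begin{cases}\dfrac1T&\text{if }T\ge\tau/\sqrt\sigma,\\[2mm] \dfrac1T\Big(1+\dfrac\tau\sigma\Big)&\text{if }T<\tau/\sqrt\sigma.\end{cases}
$$

Since $T\mathcal R(T)$ is nonincreasing,

$$
C\,\mathcal R(T)\le\mathcal R(T/C)\qquad\text{for all }C\ge1.\tag{1.3}
$$

**Theorem 1.1.** *Assume (H). There exists $C=C(\Omega,\omega,M)$ such that the following holds for all $(\tau,\sigma)\in(0,1]\times(0,+\infty)$.*

*(i) If $T\le1$, then $\log K(T,\tau,\sigma)\le\mathcal R(T/C)$.*

*(ii) If the coefficients are constant and $\Omega\setminus\overline\omega\neq\emptyset$, then $\log K(T,\tau,\sigma)\ge\mathcal R(CT)$ for every $T>0$ such that $\mathcal R(CT)\ge1$.*

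**Remark 1.2.** Theorem 1.1 has the following consequences.

- In the region $\sigma\ge\tau$, which contains the range of [HSLB], we have $K\le e^{2C/T}$ for $T\le1$ and for all four choices of boundary conditions.
- In the setting of (ii), along a sequence with $\tau\to0$, the cost is bounded for every $T>0$ if and only if $\sigma/\tau^2\to+\infty$. If $\sigma/\tau^2\to0$, it tends to infinity for every $T$.
- Uniform controllability therefore persists in a range where the true diffusivity $\sigma/\tau$ of $v$ tends to $0$.

We next consider the critical scaling $\sigma=\kappa^2\tau^2$ when $\mathcal B_1=\mathcal B_2$. Let $A$ be the operator $-\Delta$ with this boundary condition. Distances are geodesic distances in $\Omega$. Set

$$\mathcal L=\sup_{x\in\Omega}\operatorname{dist}(x,\omega).$$

Let $\mathcal S\in[0,+\infty]$ be the infimum of the numbers $S$ for which the wave observability inequality

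$$
\|w\|_{L^2(\Omega)}^2\le C\int_{-S}^S\|\cos(s\sqrt A)w\|^2_{L^2(\omega')}\,ds,\qquad w\in L^2(\Omega),\tag{1.4}
$$

holds for some $C$ and some open set $\omega'\subset\omega$ at positive distance from $\Omega\setminus\omega$.

**Theorem 1.3.** *Let the coefficients be constant, with $c\ne0$ and $d<0$. Assume $\mathcal B_1=\mathcal B_2$ and $\Omega\setminus\overline\omega\ne\emptyset$. Fix $\kappa>0$ and set $V=\kappa\sqrt{|d|}$.*

*(i) If $VT<\sqrt2\,\mathcal L$, there exists $\alpha>0$ such that $K(T,\tau,\kappa^2\tau^2)\ge e^{\alpha/\tau}$ for small $\tau$.*

*(ii) If $VT>\sqrt2\,\mathcal S$, then $K(T,\tau,\kappa^2\tau^2)$ stays bounded as $\tau\to0$.*

*(iii) Suppose that $N=1$, or that $\Omega=\{|x|<r_2\}$ and $\omega=\{r_1<|x|<r_2\}$. Then the infimum of the times in which the cost stays bounded is*

$$T_*=\frac{\sqrt2\,\mathcal L}{\kappa\sqrt{|d|}}.$$

For fixed parameters the system is null-controllable in every time. So is its formal limit, the heat equation with potential $a-bc/d$. The time $T_*$ appears only in the passage from one to the other.

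The upper bound also holds for the nonlinear system.

**Theorem 1.4.** *Let $f,g\in C^2(\mathbb R^2)$ and $M\ge1$. There exists $C=C(\Omega,\omega,f,g,M)$ with the following property. Let $T\le1$ and $(\tau,\sigma)\in(0,1]\times(0,+\infty)$. Let $(\bar u,\bar v)$ solve (1.1) with $h=0$, and assume*

$$\|(\bar u,\bar v)\|_{W^{1,\infty}(Q_T)}\le M,\quad \partial_vg(\bar u,\bar v)\le-\tfrac1M\text{ in }Q_T,\quad|\partial_ug(\bar u,\bar v)|\ge\tfrac1M\text{ in }(0,T)\times\omega.$$

*If $e_0:=\|(u_0,v_0)-(\bar u,\bar v)(0)\|_{L^\infty(\Omega)}\le e^{-\mathcal R(T/C)}$, there is a control $h$ such that the solution of (1.1) satisfies $(u,v)(T)=(\bar u,\bar v)(T)$ and*

$$\|h\|_{L^\infty}+\|(u,v)-(\bar u,\bar v)\|_{L^\infty(Q_T)}\le e^{\mathcal R(T/C)}e_0 .$$

Our last two results concern the open questions in [HSLB, Section 5]. We write $\langle w\rangle$ for the mean of $w$ over $\Omega$.

**Corollary 1.5.** *Let $f,g\in C^2(\mathbb R^2)$ vanish at the origin, with $\partial_ug(0,0)\ne0$ and $\partial_vg(0,0)<0$. For every $T>0$, the shadow system*

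$$\partial_tu-\Delta u=f(u,\xi)+h1_\omega,\qquad\tau\dot\xi=\langle g(u,\xi)\rangle,\qquad\mathcal B_1u=0$$

*is locally null-controllable in $L^\infty(\Omega)\times\mathbb R$ at time $T$. The neighbourhood of $0$ and the $L^\infty$ bound on the control do not depend on $\tau\in(0,1]$.*

**Theorem 1.6.** *Let $a,b,d\in\mathbb R$ and $c\neq0$ be constants, let both boundary conditions be of Neumann type, and let $T>0$. Then $K(T,\cdot,\cdot)$ is bounded on $(0,1]\times[1,+\infty)$ if and only if*

$$d<0,\qquad\text{or}\qquad d=0\ \text{ and }\ bc\le0.$$

*In the other cases $K\to+\infty$ as $\tau\to0$, uniformly in $\sigma$.*

With $g=u-v$, Corollary 1.5 answers the question on the shadow system, for $C^2$ reactions and bounded data. The other question proposed $d<0$ as a necessary and sufficient condition. Theorem 1.6 proves that it is sufficient, and shows that the necessary condition must be corrected at $d=0$.

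### 1.3. Strategy of the proof and bibliographical comments

The central quantity is

$$\ell(\theta)=\frac1\theta+\frac{\tau\theta}{1+\sigma\theta^2}.$$

Up to constants, it is the time needed by both components to decay by a factor $e^{-\theta}$ at frequency $\theta$. The second term is largest at $\theta=\sigma^{-1/2}$, where it equals $\tau/(2\sqrt\sigma)$.

- **Observability.** In Section 2 we show that any state can be reduced by $e^{-\theta}$ in time $C\ell(\theta)$ at cost $e^{C\theta}$. This rests on a Carleman estimate in which the large potential $-d/\sigma$ belongs to the principal part. The spatial weights, and the use of two of them to cancel boundary terms, come from [FI], see also [FGGP]. We do not use the extended adjoint system of [CSGP, HSLB]. This avoids the Poincaré inequality, which was the obstacle for Neumann conditions.
- **Iteration.** In Section 3 we repeat this step along a geometric sequence of values of $\theta$. The idea goes back to [LR]. See [Mi] for an abstract version and [LTT, Ma] for nonlinear ones.
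- **Lower bound.** In Section 4 we use wave packets and a shift of contour, in the spirit of [Ko].
- **Critical time.** In Section 5 we reduce the system to a scalar heat equation with small diffusion and strong damping. In one dimension this equation is conjugate to the transport-diffusion equation of Coron and Guerrero [CG]. Koike and Laheurte [KL] determined the uniform times of that boundary control problem by Hardy space methods, and our $\sqrt2$ has the same origin as the one in their constant $2+2\sqrt2$. We prove the scalar statement that we need by adapting the transmutation of [EZ].

Splitting a system into spectral branches is classical, see for instance [BKLB]. The difficulty here is that the projection on the fast branch is nonlocal, while the errors must be smaller than every exponential in $1/\tau$. Lemma 5.3 provides a filter which makes the projection local to this accuracy, by means of finite propagation speed [CGT].

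Below, $C$ denotes constants independent of $\tau$, $\sigma$, $\theta$ and the solution. The basic a priori bounds (A.1)–(A.3) are in Appendix A.

## 2. Uniform observability estimate for the adjoint system

Set $q=-d$. After reversing time, also in the coefficients, the adjoint of (1.2) reads

$$
\partial_t\phi-\Delta\phi=a\phi+c\psi,\qquad\tau\partial_t\psi-\sigma\Delta\psi+q\psi=b\phi,\qquad\mathcal B_1\phi=\mathcal B_2\psi=0.\tag{2.1}
$$

We write $Y=(\phi,\psi)$. By duality, $K$ is the best constant in

$$\|Y(T)\|_\tau\le K\|\phi\|_{L^2((0,T)\times\omega)},\tag{2.2}$$

for real or, equivalently, complex solutions. In this section we prove the following weak form of (2.2).

**Proposition 2.1.** *Assume (H) and $T\le1$. There exists $C_0=C_0(\Omega,\omega,M)\ge1$ such that, if $\theta\ge C_0$, $(t_0,t_1)\subset(0,T)$ and $t_1-t_0\ge C_0\ell(\theta)$, every solution of (2.1) on $(t_0,t_1)$ satisfies*

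$$\|Y(t_1)\|_\tau\le e^{C_0\theta}\|\phi\|_{L^1((t_0,t_1)\times\omega)}+e^{-\theta}\|Y(t_0)\|_\tau.\tag{2.3}$$

### 2.1. A Carleman estimate with a large potential

Fix nonempty open sets $\omega_0\subset\subset\omega_1\subset\subset\omega$. In this section $Q=(-1,1)\times\Omega$ and $\Sigma=(-1,1)\times\partial\Omega$. We denote by $\|\cdot\|$ the norm of $L^2(Q)$ and by $\|\cdot\|_{\omega_i}$ that of $L^2((-1,1)\times\omega_i)$. We call $w$ *admissible* if it belongs to $H^1(-1,1;L^2(\Omega))\cap L^2(-1,1;H^2(\Omega))$, vanishes near $t=\pm1$, and satisfies the Dirichlet or the Neumann condition.

**Lemma 2.2.** *There is a positive function $p\in C^2(\overline\Omega)$ such that, for every $B>0$, there exist $\delta_0\in(0,1]$, $\theta_*\ge1$ and $C$ with the following property. Let $\|q\|_{W^{1,\infty}(Q)}\le M$, $q\ge1/M$, and*

$$\theta\ge\theta_*,\qquad\mu\ge0,\qquad\Lambda=\theta^2+\mu,\qquad0<\epsilon\le\delta_0\Lambda/\theta.$$

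*Set $P=\epsilon\partial_t-\Delta+\mu q$ and $\varphi=p(x)-Bt^2$. Then every admissible $w$ satisfies*

$$\Lambda\|e^{\theta\varphi}w\|\le C\theta^{1/2}\|e^{\theta\varphi}Pw\|+C\theta\Lambda^{1/2}\|e^{\theta\varphi}w\|_{\omega_1}.\tag{2.4}$$

*Proof.* By mollification we may assume that $w$ is smooth in time. By [FI, Lemma 1.1] there is $\eta^0\in C^2(\overline\Omega)$, positive in $\Omega$, zero on $\partial\Omega$, with $\nabla\eta^0\neq0$ on $\overline\Omega\setminus\omega_0$. For $\lambda\ge1$ set

$$p_\pm=e^{\pm\lambda\eta^0},\qquad r_\pm=2\lambda^2p_\pm|\nabla\eta^0|^2,\qquad m_\pm=r_\pm-\Delta p_\pm .$$

The function in the statement is $p_+$. We compute with both signs and omit the index.

*Step 1. The basic identity.* Put $z=e^{\theta(p-Bt^2)}w$ and $F=e^{\theta(p-Bt^2)}Pw$. Then $P_1z+P_2z=F+\theta mz$, where

$$P_1z=-\Delta z+Wz,\qquad W=\mu q+2B\epsilon\theta t-\theta^2|\nabla p|^2,\qquad P_2z=\epsilon\partial_tz+2\theta\nabla p\cdot\nabla z+\theta rz.$$

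Integration by parts gives

$$
\begin{aligned}
(P_1z,P_2z)={}&\theta\iint_Q\Big(2D^2p(\nabla z,\nabla z)+m|\nabla z|^2+z\nabla r\cdot\nabla z\Big)\\
&+\iint_Q\Big(\theta(mW-\nabla p\cdot\nabla W)-\frac\epsilon2\partial_tW\Big)z^2+I,
\end{aligned}
$$

$$I=\iint_\Sigma\Big(\theta\,\partial_np\,\big(|\nabla z|^2-2|\partial_nz|^2+Wz^2\big)-(\epsilon\partial_tz+\theta rz)\,\partial_nz\Big).$$

On $\Sigma$, the functions $z$, $r$ and $W$ do not depend on the sign, whereas $\partial_np_-=-\partial_np_+$. In the Dirichlet case $z=0$ and $\partial_nz_-=\partial_nz_+$. In the Neumann case $\partial_nz=\theta z\,\partial_np$, so $\partial_nz_-=-\partial_nz_+$. In both cases $I_++I_-=0$.

*Step 2. Positivity.* We have

$$mW-\nabla p\cdot\nabla W=\mu(mq-\nabla p\cdot\nabla q)+\theta^2\big(2D^2p(\nabla p,\nabla p)-m|\nabla p|^2\big)+2B\epsilon\theta tm.$$

With $C$ independent of $\lambda$,

$$
\begin{aligned}
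2D^2p+m\,\mathrm{Id}&\ge p\,(\lambda^2|\nabla\eta^0|^2-C\lambda)\,\mathrm{Id},\\
mq-\nabla p\cdot\nabla q&\ge p\,(M^{-1}\lambda^2|\nabla\eta^0|^2-C\lambda),\\
2D^2p(\nabla p,\nabla p)-m|\nabla p|^2&\ge p^3(\lambda^4|\nabla\eta^0|^4-C\lambda^3).
\end{aligned}
$$

We fix $\lambda$ so that the three right-hand sides are positive on $\overline\Omega\setminus\omega_0$. The coefficients of $z^2$ that contain $\epsilon$ are bounded by $C(\epsilon\Lambda+\epsilon^2\theta)\le C\delta_0\Lambda^2/\theta$.

We now sum $\|P_1z\|^2+2(P_1z,P_2z)\le\|F+\theta mz\|^2$ over the two signs. For large $\theta$ the terms $\theta^2\|z\|^2$ and $\theta\|z\|\|\nabla z\|$ are absorbed, and we get

$$
\sum_\pm\Big(\|P_1z\|^2+\theta\|\nabla z\|^2+\theta\Lambda\|z\|^2\Big)\le C\sum_\pm\Big(\|F\|^2+\delta_0\frac{\Lambda^2}\theta\|z\|^2+\theta\|\nabla z\|^2_{\omega_0}+\theta\Lambda\|z\|_{\omega_0}^2\Big).\tag{2.5}
$$

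*Step 3. Ellipticity and conclusion.* For small $\delta_0$ we have $W\ge\Lambda/(2M)-C\theta^2$. The trace inequality gives $|\iint_\Sigma z\,\partial_nz|\le\|\nabla z\|^2+C\theta^2\|z\|^2$. Multiplying $P_1z$ by $z$, we find $\Lambda\|z\|\le C\|P_1z\|+C\theta^2\|z\|$. Hence

$$\frac{\Lambda^2}\theta\|z\|^2\le C\big(\|P_1z\|^2+\theta\Lambda\|z\|^2\big).\tag{2.6}$$

So the term with $\delta_0$ in (2.5) is absorbed when $\delta_0$ is small.

Next we multiply $P_1z$ by $\zeta^2z$, where $\zeta\in C_c^\infty(\omega_1)$ equals $1$ on $\omega_0$. Since $|W|\le C\Lambda$,

$$\|\nabla z\|_{\omega_0}^2\le C\|P_1z\|\,\|z\|_{\omega_1}+C\Lambda\|z\|^2_{\omega_1}.$$

By Young's inequality and $\theta^2\le\theta\Lambda$, the left side of (2.5) is at most $C\sum_\pm(\|F\|^2+\theta\Lambda\|z\|_{\omega_1}^2)$. Together with (2.6) and $p_-\le p_+$, this gives (2.4). ∎

### 2.2. Proof of Proposition 2.1

Take $B=\frac{16}3(4+\max p)$ in Lemma 2.2. We map $(t_0,t_1)$ affinely onto $(-1,1)$. This replaces $\partial_t$ by $\nu\partial_t$ in (2.1), where $\nu=2/(t_1-t_0)\ge1$, and it preserves (H). If $C_0\ge2/\delta_0$, then $\nu\le\delta_0/\ell(\theta)$, so that

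$$\nu\le\delta_0\theta,\qquad\frac{\tau\nu}\sigma\le\delta_0\frac{\theta^2+1/\sigma}\theta.\tag{2.7}$$

Set $\varsigma=\min(1,\sqrt\sigma)$ and $\widetilde Y=(\phi,\varsigma\psi)$.

*Step 1. Estimate with two observations.* Let $\chi\in C_c^\infty(-\frac34,\frac34)$ equal $1$ on $[-\frac12,\frac12]$. Write $[w]=\|e^{\theta\varphi}w\|$ and $[w]_1=\|e^{\theta\varphi}w\|_{\omega_1}$. By (2.7), Lemma 2.2 applies to $\chi\phi$ with $(\epsilon,\mu)=(\nu,0)$, and to $\chi\psi$ with $(\epsilon,\mu)=(\tau\nu/\sigma,1/\sigma)$. In the second case $P(\chi\psi)=\mu b\chi\phi+\epsilon\chi'\psi$, with $\mu\le\Lambda$, $\epsilon\le\Lambda$ and $\Lambda^{-1/2}\le\varsigma$. We obtain

$$
\begin{aligned}
\theta[\chi\phi]&\le C\theta^{-1/2}\big([\chi\phi]+[\chi\psi]\big)+C\theta^{1/2}[\chi'\phi]+C\theta[\chi\phi]_1,\\
[\chi\psi]&\le C\theta^{1/2}\big([\chi\phi]+[\chi'\psi]\big)+C\theta[\varsigma\chi\psi]_1.
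\end{aligned}
$$

For large $\theta$, their sum gives $[\chi Y]\le C\theta([\chi'Y]+[\chi\widetilde Y]_1)$. Now $\varphi\ge-B/16$ for $|t|\le\frac14$, and $\varphi\le-B/16-4$ on the support of $\chi'$. With $U_1=(-\frac34,\frac34)\times\omega_1$, this yields

$$\|Y\|_{L^2((-\frac14,\frac14)\times\Omega)}\le C\theta e^{-4\theta}\|Y\|+e^{C'\theta}\|\widetilde Y\|_{L^2(U_1)}.\tag{2.8}$$

*Step 2. Uniform regularity.* We claim that for every $\chi\in C_c^\infty(-1,1)$,

$$\|\chi\widetilde Y\|_{H^1(Q)}\le C_\chi\,\theta\,\|Y\|.\tag{2.9}$$

For admissible $w$, the functions $\partial_tw$ and $\Delta w$ are orthogonal in $L^2(Q)$. Since $\|(\nu\partial_t-\Delta)(\chi\phi)\|\le C\theta\|Y\|$, the claim follows for $\phi$.

For $\psi$, let $L=\tau\nu\partial_t-\sigma\Delta+q$. Multiplying $Lw$ by $w$, and then using the orthogonality, we get

$$\|w\|+\sqrt\sigma\|\nabla w\|+\tau\nu\|\partial_tw\|\le C\|Lw\|.\tag{2.10}$$

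We have $L(\chi\psi)=b\chi\phi+\tau\nu\chi'\psi$. Therefore, for every cut-off $\chi$,

$$\sqrt\sigma\|\nabla(\chi\psi)\|+\tau\nu\|\partial_t(\chi\psi)\|\le C_\chi\theta\|Y\|.\tag{2.11}$$

Applying (2.10) to difference quotients in time gives $\|\partial_tw\|\le C(\|\partial_tLw\|+\|w\|)$, because $q$ is Lipschitz. Hence

$$\|\partial_t(\chi\psi)\|\le C\big(\|\partial_t(b\chi\phi)\|+\tau\nu\|\partial_t(\chi'\psi)\|+\|Y\|\big)\le C_\chi\theta\|Y\|,$$

where we used (2.11) with $\chi'$ in place of $\chi$. This proves (2.9).

*Step 3. Removal of the second observation.* Let $J_s$ be the convolution in $(t,x)$ with a standard mollifier of small radius $s$, and let $U_2=(-\frac78,\frac78)\times\omega$. We use the inequality $\|w-J_sw\|_{L^2(U_1)}\le Cs\|w\|_{H^1(U_2)}$ for the two functions

$$w=\phi\qquad\text{and}\qquad w=\varsigma(a\phi+c\psi)=\varsigma(\nu\partial_t-\Delta)\phi.$$

In both cases, putting the derivatives on the mollifier gives $\|J_sw\|_{L^2(U_1)}\le C\theta s^{-N-3}\|\phi\|_{L^1(U_2)}$. By (2.9) and the lower bound on $|c|$,

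$$\|\widetilde Y\|_{L^2(U_1)}\le C\theta s\|Y\|+C\theta s^{-N-3}\|\phi\|_{L^1(U_2)}.$$

With $s=e^{-(C'+4)\theta}$, estimate (2.8) becomes

$$\|Y\|_{L^2((-\frac14,\frac14)\times\Omega)}\le C\theta e^{-4\theta}\|Y\|+e^{C\theta}\|\phi\|_{L^1(U_2)}.$$

*Step 4. Conclusion.* By (A.1), the left side is at least $C^{-1}\|Y(1)\|_\tau$, and $\|Y\|\le C\nu^{1/2}\|Y(-1)\|_\tau$. Since $\nu\le\theta$, we obtain (2.3) for large $C_0$ by returning to the original time variable. ∎

## 3. Uniform controllability of the reaction-diffusion system

In this section $T\le1$ and $X=(u,v)$.

### 3.1. One step of the control

**Lemma 3.1.** *Assume (H), and let $|\cdot|$ be either $\|\cdot\|_\tau$ or the norm of $L^\infty(\Omega)^2$. There exists $C_1=C_1(\Omega,\omega,M)$ with the following property. If $\theta\ge C_1$ and $(t_0,t_1)\subset(0,T)$ has length $C_1\ell(\theta)$, then for every datum $X(t_0)$ there is a control for (1.2) such that*

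$$\|h\|_{L^\infty}\le e^{C_1\theta}|X(t_0)|,\qquad|X(t_1)|\le\tfrac12e^{-\theta}|X(t_0)|.$$

*Proof.* Write $\ell=\ell(\theta)$. By the Hahn–Banach theorem, (2.3) has the following dual form. On an interval of length $C_0\ell$, a datum with $\|X\|_\tau=1$ can be driven to a state with $\|X\|_\tau\le e^{-\theta}$ by a control with $\|h\|_{L^\infty}\le e^{C_0\theta}$.

Assume $|X(t_0)|=1$, and fix an integer $k\ge2+N(C_0+2)/4$. We apply the dual statement $k$ times in a row and then set $h=0$. Then $\|h\|_{L^\infty}\le Ce^{C_0\theta}$, and by (A.1)

$$\|X(t)\|_\tau\le Ce^{-k\theta}\qquad\text{for }t\ge t':=t_0+kC_0\ell.$$

This settles the case of the norm $\|\cdot\|_\tau$.

For the $L^\infty$ norm, (A.2) gives $\|X(t)\|_{L^\infty}\le Ce^{C_0\theta}$ on the whole interval. Let $t\ge t'':=t'+\ell$ and $s=e^{-(C_0+2)\theta}\le\ell$. Duhamel's formula on $(t-s,t)$ gives

$$\|u(t)\|_{L^\infty}\le Cs^{-N/4}e^{-k\theta}+Cse^{C_0\theta}\le Ce^{-2\theta}.$$

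Take $C_1$ so large that $t_1-t''\ge2M(C_0+2)\ell$, and apply (A.3) on $(t'',t_1)$. Its last term is at most $Ce^{-2\theta}$. For its first term there are two cases.

- If $\sigma\theta^2\le1$, then $\ell\ge\tau\theta/2$. The damping factor is at most $e^{-(C_0+2)\theta}$, so the term is at most $Ce^{-2\theta}$.
- If $\sigma\theta^2\ge1$, then $\sigma\ell/\tau\ge1/(2\theta)$, so the heat semigroup maps $L^2$ to $L^\infty$ with norm at most $C\theta^{N/4}$. The damping factor is at most $e^{-\ell/\tau}\le\sqrt{\tau\theta}$. The term is thus bounded by $C\theta^{N/4+1/2}\|X(t'')\|_\tau\le C\theta^{N/4+1/2}e^{-2\theta}$.

In both cases $\|X(t_1)\|_{L^\infty}\le\frac12e^{-\theta}$ once $C_1$, and hence $\theta$, is large. ∎

### 3.2. Proof of Theorem 1.1 (i)

Let $C_2=2C_1+2$. Given $\theta_0\ge C_1$, we define

$$\theta_k=(1+1/C_2)^k\theta_0,\qquad t_0=0,\qquad t_{k+1}=t_k+C_1\ell(\theta_k).$$

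Then $\sum_{j<k}\theta_j=C_2(\theta_k-\theta_0)$. We have $\ell(\theta)\le1/\theta+\min(\tau\theta,\tau/(\sigma\theta))$. Summing geometric series, split at $\theta=\sigma^{-1/2}$ when needed, we find

$$t_k\le C_3\Big(\frac1{\theta_0}+\tau\theta_k\Big),\qquad t_\infty:=\lim_kt_k\le C_3\Big(\frac1{\theta_0}+\min\Big(\frac\tau{\sqrt\sigma},\frac\tau{\sigma\theta_0}\Big)\Big).\tag{3.1}$$

Choose $\theta_0=\mathcal R(T/C_4)$ with $C_4\ge\max(C_1,2C_3)$. Then $\theta_0\ge C_4$. In both cases of the definition of $\mathcal R$ we have $t_\infty\le2C_3T/C_4\le T$.

We apply Lemma 3.1 on each interval $(t_k,t_{k+1})$ with $\theta=\theta_k$. This gives

$$\|X(t_k)\|_\tau\le e^{-C_2(\theta_k-\theta_0)}\|X(0)\|_\tau,\qquad\|h\|_{L^\infty}\le e^{C_1\theta_0}\|X(0)\|_\tau.\tag{3.2}$$

Hence $X(t_\infty)=0$, and we take $h=0$ afterwards. The result follows from (1.3). ∎

Stopping the iteration early gives an estimate that is uniform in $\sigma>0$. We shall need it in Section 5.

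**Lemma 3.2.** *Assume (H) and let $0<\delta\le T\le1$. There exist $C_\delta,\alpha_\delta>0$ such that, for small $\tau$ and all $\sigma>0$, the solutions of (2.1) satisfy*

$$\|Y(\delta)\|_\tau\le C_\delta\|\phi\|_{L^2((0,\delta)\times\omega)}+C_\delta e^{-\alpha_\delta/\tau}\|Y(0)\|_\tau.$$

*Proof.* Take $\theta_0=\max(C_1,2C_3/\delta)$ and stop at the last $k$ such that $\tau\theta_k\le\delta/(2C_3)$. Then $t_k\le\delta$ by (3.1), and $\theta_k\ge\delta/(4C_3\tau)$. The inequality follows from (3.2) and (A.1) by duality. ∎

### 3.3. Proof of Theorem 1.4

Now let $X=(u,v)-(\bar u,\bar v)$, and let $a,b,c,d$ be the entries of the Jacobian matrix of $(f,g)$ at $(\bar u,\bar v)$. They satisfy (H) with a larger $M$. The function $X$ solves (1.2) with an additional source $H(t,x,X)$, where $H(t,x,0)=0$ and

$$|H(t,x,X)-H(t,x,X')|\le C(|X|+|X'|)\,|X-X'|\qquad\text{for }|X|,|X'|\le1.$$

We keep the sequences of Section 3.2, with $C_4$ large, and set $e_k=\|X(t_k)\|_{L^\infty}$. By (1.3) we may assume $e_0\le e^{-C_2\theta_0}$. We prove by induction that

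$$e_k\le e^{-C_2(\theta_k-\theta_0)}e_0\le e^{-C_2\theta_k}.\tag{3.3}$$

On $(t_k,t_{k+1})$ we use the control given by Lemma 3.1 for the $L^\infty$ norm. Let $X^l$ be the corresponding linear solution. By (A.2), $\|X^l\|_{L^\infty}\le\varrho:=Ce^{C_1\theta_k}e_k$, and $\varrho$ is small by (3.3). The contraction principle and (A.2) give a solution of the nonlinear problem in the ball of radius $2\varrho$ of $L^\infty$, with

$$\|X-X^l\|_{L^\infty}\le C\varrho^2\le Ce^{(2C_1-C_2)\theta_k}e_k\le\tfrac12e^{-\theta_k}e_k.$$

So $e_{k+1}\le e^{-\theta_k}e_k$, which gives (3.3) at rank $k+1$.

On $(t_k,t_{k+1})$, both $h$ and $X$ are bounded by $Ce^{C_1\theta_k}e_k$. This quantity is at most $Ce^{C_1\theta_0}e_0$ and tends to $0$. We extend $h$ and $X$ by zero after $t_\infty$ and conclude with (1.3). ∎

### 3.4. Proof of Corollary 1.5

We may assume $T\le1$. We apply Theorem 1.4 to the zero trajectory, with $v_0\equiv\xi(0)$ and $\sigma\ge1$. Since $\mathcal R(T/C)\le2C/T$, the admissible size of the data and the $L^\infty$ bounds on $(u_\sigma,v_\sigma,h_\sigma)$ are independent of $\tau$ and $\sigma$.

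Fix $\tau$ and let $\sigma\to+\infty$. By (A.1), $v_\sigma-\langle v_\sigma\rangle\to0$ in $L^2(Q_T)$. The identity $\tau\frac d{dt}\langle v_\sigma\rangle=\langle g(u_\sigma,v_\sigma)\rangle$ shows that the means $\langle v_\sigma\rangle$ are relatively compact in $C([0,T])$. The functions $u_\sigma$ solve heat equations with a fixed datum and bounded sources, so they are relatively compact in $C([0,T];L^2(\Omega))$. Along a subsequence, $h_\sigma$ converges weakly-$*$. The limit solves the shadow system, satisfies the same bounds and vanishes at time $T$. ∎

## 4. Lower bound for the cost

From now on the coefficients are constant.

### 4.1. The two spectral branches

In the unknown $Z=(\phi,\sqrt\tau\psi)$ we have $\|Z\|_{L^2}=\|Y\|_\tau$, and (2.1) becomes $\partial_tZ+\mathcal M(-\Delta)Z=0$, with

$$\mathcal M(\lambda)=\begin{pmatrix}\lambda-a&-c/\sqrt\tau\\-b/\sqrt\tau&z_0(\lambda)\end{pmatrix},\qquad z_0(\lambda)=\frac{q+\sigma\lambda}\tau.$$

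Let $D(\lambda)=\lambda-a-z_0(\lambda)$. On any open subset of $\mathbb C$ where $\tau|D|^2$ is large, we define the holomorphic functions

$$m=\frac D2\Big(1-\sqrt{1+\frac{4bc}{\tau D^2}}\Big),\qquad\beta=\frac c{\sqrt\tau\,(D-m)}.$$

They satisfy

$$|m|\le\frac C{\tau|D|},\qquad\frac1{C\sqrt\tau|D|}\le|\beta|\le\frac C{\sqrt\tau|D|}.\tag{4.1}$$

Since $m(D-m)=-bc/\tau$, the eigenvalues and eigenvectors of $\mathcal M(\lambda)$ are

$$z_0+m\ \text{ with }\ (\beta,1),\qquad\qquad\lambda-a-m\ \text{ with }\ (1,-b\beta/c).\tag{4.2}$$

### 4.2. Proof of Theorem 1.1 (ii)

**Proposition 4.1.** *Under the assumptions of Theorem 1.1 (ii), there exists $\alpha=\alpha(\Omega,\omega,M)\in(0,1)$ such that $K(T,\tau,\sigma)\ge e^{\alpha R}$ whenever $R\ge1/\alpha$ and $T\le\alpha\ell(R)$.*

*Proof.* Set $\gamma_1=R^2$, $\gamma_2=(1+\sigma R^2)/\tau$ and $\gamma=\min(\gamma_1,\gamma_2)\ge1$. Since $\ell(R)\le2R/\gamma$, we have $T\le\gamma T\le2\alpha R$.

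*Step 1. Choice of a direction.* We claim that on the disc $|\lambda-R^2|<R^2/2$ there is a holomorphic vector $e(\lambda)$, with one component identically equal to $1$, such that $E(s,\lambda)=\exp(s\mathcal M(\lambda))e(\lambda)$ satisfies

$$|E(s,\lambda)|+\sigma\tau^{-1/2}|E_2(s,\lambda)|\le Ce^{C\gamma s},\qquad s\ge0.\tag{4.3}$$

For large $R$, the moduli of the diagonal entries of $\mathcal M$ are comparable to $\gamma_1$ and $\gamma_2$ on this disc. The other entries are $O(\gamma_2^{1/2})$. Fix a large constant $\Gamma$.

If $\Gamma^{-1}\le\gamma_2/\gamma_1\le\Gamma$, then $|\mathcal M|\le C\gamma$ and $\sigma\le\Gamma\tau$, so $e=(1,0)$ works.

Otherwise $|D|$ is comparable to $\max(\gamma_1,\gamma_2)$. Then $\tau|D|^2\ge R^2/C$, so (4.1) and (4.2) apply, with $m$ and $\beta$ bounded. If $\gamma_2<\gamma_1/\Gamma$, then $\sigma\le\tau$ and we take $e=(\beta,1)$. If $\gamma_2>\Gamma\gamma_1$, we take $e=(1,-b\beta/c)$ and note that $\sigma\tau^{-1/2}|\beta|\le C\sigma/(\tau\gamma_2)\le C$. In both cases the eigenvalue is $O(\gamma)$, and (4.3) follows.

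*Step 2. A wave packet.* After a translation, $[-2r,2r]^N\subset\Omega\setminus\overline\omega$ for some $0<r\le1/(20N)$. Let $\zeta^0=(R,0,\dots,0)$. For $\zeta\in\mathbb C^N$ we write $\zeta^2=\sum_j\zeta_j^2$, and we define

$$(\tilde\phi,\sqrt\tau\tilde\psi)(t,x)=\int_{\zeta^0+[-rR,rR]^N}e^{ix\cdot\zeta-(\zeta-\zeta^0)^2/R}\,E(T-t,\zeta^2)\,d\zeta.$$

The pair $(\tilde\phi,\tilde\psi)$ solves the two equations of (2.1) in $(0,T)\times\mathbb R^N$.

Suppose $\pm x_j\ge r$ for some $j$. We replace the segment described by $\zeta_j$ by the three other sides of the rectangle of height $\pm rR/2$. During this deformation $\zeta^2$ stays in the disc of Step 1. On the new contour, the scalar exponential has modulus at most $e^{-r^2R/4}$. By (4.3), outside $(-r,r)^N$,

$$|\tilde\phi|+|\nabla\tilde\phi|+\sigma|\tilde\psi|+\sigma|\nabla\tilde\psi|\le CR^{N+1}e^{-r^2R/4+C\alpha R}.\tag{4.4}$$

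*Step 3. Conclusion.* Let $\chi\in C_c^\infty((-2r,2r)^N)$ equal $1$ on $[-r,r]^N$. Let $Y$ be the solution of (2.1) with datum $\chi\cdot(\tilde\phi,\tilde\psi)(0)$. The difference $Y-\chi\cdot(\tilde\phi,\tilde\psi)$ has zero datum, and its sources are bounded by a multiple of (4.4). For small $\alpha$, estimate (A.1) bounds it by $e^{-r^2R/8}$, both in $L^2(Q_T)$ and in the norm $\|\cdot\|_\tau$ at time $T$. In particular $\|\phi\|_{L^2((0,T)\times\omega)}\le e^{-r^2R/8}$.

At time $T$, one component of the wave packet equals

$$e^{iRx_1}\int_{[-rR,rR]^N}\cos(x\cdot\xi)\,e^{-|\xi|^2/R}\,d\xi.$$

For large $R$, its modulus is at least $1$ on $|x|\le1/R$. Hence $\|Y(T)\|_\tau\ge C^{-1}R^{-N/2}$, and (2.2) gives the result for small $\alpha$. ∎

To deduce Theorem 1.1 (ii), set $T'=2T/\alpha$ and $R=\mathcal R(T')$. If $T'\ge\tau/\sqrt\sigma$, then $\ell(R)\ge1/R=T'$. Otherwise $\sigma R^2\ge1$, and $\ell(R)\ge1/R+\tau/(2\sigma R)\ge T'/2$. In both cases $T\le\alpha\ell(R)$. For $C\ge2/\alpha^2$, (1.3) gives $\alpha R\ge\mathcal R(CT)\ge1$. Proposition 4.1 then yields $\log K\ge\mathcal R(CT)$. ∎

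## 5. The minimal time at the critical scaling

In this section $\mathcal B_1=\mathcal B_2$, and $\|\cdot\|$ is the norm of $L^2(\Omega)$.

### 5.1. Low frequencies

We use the spectral inequality of [LR, JL], see [Lü] for the Neumann case. If $w$ is a sum of eigenfunctions of $A$ with eigenvalues at most $\theta^2$, then $\|w\|\le Ce^{C\theta}\|w\|_{L^2(\omega)}$.

**Lemma 5.1.** *Let $c\ne0$ and $\theta\ge1$, and let $I$ be a compact interval of length $l\le1$. If a solution $Y$ of (2.1) involves only eigenvalues $\lambda\le\theta^2$ of $A$, then*

$$\min_{t\in I}\|Y(t)\|_\tau\le Cl^{-3/2}e^{C\theta}\|\phi\|_{L^2(I\times\omega)},$$

*where $C$ is independent of $\tau,\sigma,\theta$ and $l$.*

*Proof.* Each mode solves $\phi'+(\lambda-a)\phi=c\psi$ and $\tau\psi'+(\sigma\lambda+q)\psi=b\phi$. Let $\chi\in C_c^\infty(\mathring I;[0,1])$ equal $1$ on half of $I$, with $|\chi'|\le C/l$. Denote by $|\cdot|_2$ the norm of $L^2(I)$. In the identity

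$$\tau(\chi^2\psi)'+(\sigma\lambda+q)\chi^2\psi=b\chi^2\phi+2\tau\chi\chi'\psi,$$

the two terms on the left are orthogonal. So $\tau|(\chi^2\psi)'|_2\le C|\phi|_2+C\tau l^{-1}|\chi\psi|_2$. We multiply the first equation by $\tau\chi^2\psi$ and integrate by parts:

$$\tau|\chi\psi|_2^2\le C|\phi|_2^2+C\tau(\theta^2+l^{-1})|\chi\psi|_2|\phi|_2.$$

Thus $\sqrt\tau|\chi\psi|_2\le C(\theta^2+l^{-1})|\phi|_2$. We sum over the modes and apply the spectral inequality. ∎

### 5.2. The scalar equation

In the rest of Section 5, $\sigma=\kappa^2\tau^2$ and $\varepsilon=\kappa\tau/\sqrt q$ is small. Then $z_0(\lambda)=\frac V\varepsilon(1+\varepsilon^2\lambda)$. We first study

$$\partial_tw+z_0(A)w=0.\tag{5.1}$$

For $\eta>0$, let $\Pi_\eta$ be the spectral projector on $\{\varepsilon\sqrt A\ge\eta\}$.

**Lemma 5.2.** *(i) If (1.4) holds and $VT>\sqrt2S$, then for small $\varepsilon$ the solutions of (5.1) satisfy $\|w(T)\|\le\|w\|_{L^2((0,T)\times\omega')}$.*

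*(ii) If $VT<\sqrt2\mathcal L$, there exist $\alpha,\eta,r,C>0$ such that, for small $\varepsilon$, (5.1) has a solution with*

$$\sup_{t\ge0}\|w(t)\|\le e^{C/\varepsilon},\qquad\sup_{t\ge0}\|w(t)\|_{L^2(\omega^+)}\le C,\qquad\|\Pi_\eta w(T)\|\ge e^{\alpha/\varepsilon},$$

*where $\omega^+=\{x\in\Omega:\operatorname{dist}(x,\omega)<r\}$.*

*Proof of (i).* Choose $S'$ with $S<S'<VT/\sqrt2$. For $|s|\le S$, the function

$$G_s(z)=e^{-S'\sqrt{1+z}/\varepsilon}\cos\big(s\sqrt{z-1}/\varepsilon\big)$$

is holomorphic in $\operatorname{Re}z>-1$. If $\operatorname{Re}z\ge0$, then

$$2\big|\operatorname{Im}\sqrt{z-1}\big|^2=|1-z|+1-\operatorname{Re}z\le|1+z|+1+\operatorname{Re}z=2\big(\operatorname{Re}\sqrt{1+z}\big)^2.$$

Hence $|G_s(z)|\le\exp(-(S'-S)\sqrt{|z|/2}/\varepsilon)$ there. So $p\mapsto G_s(\varepsilon p/V)$ is bounded in the Hardy space $H^2$ of the right half-plane, uniformly in $|s|\le S$ and $\varepsilon\le1$. By the Paley–Wiener theorem, it is the Laplace transform of a function $k_s$ with $\|k_s\|_{L^2(0,\infty)}\le C$. Consequently

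$$\int_0^\infty k_s(t)w(t)\,dt=\cos(s\sqrt A)\,\widehat w,\qquad\widehat w=e^{-S'\sqrt{2+\varepsilon^2A}/\varepsilon}\,w(0).$$

By (1.4) and the decay of $w$ after time $T$,

$$\|\widehat w\|\le C\|w\|_{L^2((0,\infty)\times\omega')}\le C\|w\|_{L^2((0,T)\times\omega')}+C\|w(T)\|.$$

Since $\sqrt{2+y}\le\sqrt2(1+y)$ for $y\ge0$, we also have $\|w(T)\|\le e^{-(VT-\sqrt2S')/\varepsilon}\|\widehat w\|$. These two inequalities give (i).

*Proof of (ii).* Choose $0<L<L'<\mathcal L$ and $\delta,\eta>0$ such that

$$2\alpha:=\sqrt2L-V(T+\delta)(1+9\eta^2)>0.$$

Choose $r>0$ and $\chi\in C_c^\infty(\Omega)$ with $\|\chi\|=1$ and $\operatorname{dist}(\operatorname{supp}\chi,\omega^+)>L'$. We set

$$\chi_\varepsilon=\chi\,e^{2i\eta x_1/\varepsilon},\qquad F_t(\xi)=\exp\frac{L\sqrt{2+\xi^2}-V(t+\delta)(1+\xi^2)}\varepsilon,\qquad w(t)=F_t(\varepsilon\sqrt A)\chi_\varepsilon.$$

Then $w$ solves (5.1), and the first bound is clear. Since $\|(\varepsilon^2A-4\eta^2)\chi_\varepsilon\|\le C\varepsilon$, the projection of $\chi_\varepsilon$ on $\{\eta\le\varepsilon\sqrt A\le3\eta\}$ has norm at least $\frac12$. On $[\eta,3\eta]$ we have $F_T\ge e^{2\alpha/\varepsilon}$. This gives the third bound.

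For the second bound, Fourier inversion gives

$$w(t)=\frac1{\pi\varepsilon}\int_0^\infty\widehat F_t(s)\cos(s\sqrt A)\chi_\varepsilon\,ds,\qquad\widehat F_t(s)=\int_{\mathbb R}F_t(\xi)e^{is\xi/\varepsilon}\,d\xi.$$

By finite propagation speed, only $s\ge L'$ contributes on $\omega^+$. For such $s$ we move the contour to the hyperbola $\xi=x+iH(x)$, where $H(x)=\sqrt{1+x^2}$. Between the two contours $\operatorname{Re}(2+\xi^2)\ge1$, so $F_t$ is holomorphic. On the vertical segments $\xi=x+iy$, $0\le y\le H$, with $|x|$ large,

$$\varepsilon\log|F_t(\xi)e^{is\xi/\varepsilon}|\le C-(s-L)H-(V\delta H-s)(H-y).$$

This tends to $-\infty$ at least linearly in $|x|$, which justifies the deformation.

On the hyperbola, $\operatorname{Re}(1+\xi^2)=0$ and $\sqrt{2+\xi^2}=H+ix$. Hence

$$|\widehat F_t(s)|\le\sqrt2\int_{\mathbb R}e^{-(s-L)H(x)/\varepsilon}\,dx.$$

It follows that $\varepsilon^{-1}\int_{L'}^\infty|\widehat F_t(s)|\,ds\le C$, which proves the second bound. ∎

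### 5.3. An almost local decoupling

We write $\mathcal N$ for any quantity that is $O(e^{-R/\varepsilon})$ for every $R>0$. We write $\mathcal E$ for any quantity that is $O(e^{R/\varepsilon})$ for every $R>0$. Both are independent of the solution and of $t\in[0,T]$.

Let $\rho=4V/\varepsilon=4q/\tau$. For complex $\lambda$ with $|\lambda|>\rho$ we have $|\lambda|/2\le|D(\lambda)|\le2|\lambda|$. By (4.1), the functions $m$ and $\beta$ are holomorphic on this whole exterior region, and

$$|m|\le C,\qquad|\beta|\le C\sqrt\tau,\qquad|1/\beta|\le C|\lambda|.\tag{5.2}$$

The disc $|\lambda|\le\rho$, where the two branches may meet, is small compared with the scale $\lambda\sim\varepsilon^{-2}$ of Lemma 5.2. We suppress it with the entire function

$$\Theta(\lambda)=\Big(1-\frac{\sin(\varepsilon\sqrt\lambda)}{\varepsilon\sqrt\lambda}\Big)^n,\qquad n=\Big\lceil\frac1{\varepsilon\sqrt{|\log\varepsilon|}}\Big\rceil.$$

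This choice of $n$ gives $n\varepsilon\to0$, $C^n=\mathcal E$ and $\varepsilon^{n/2}=\mathcal N$. Since $|1-\sin\xi/\xi|\le|\xi|^2$ for complex $|\xi|\le1$, we obtain, for fixed $\delta,\eta>0$,

$$\sup_{|\lambda|\le\varepsilon^{-3/2}}|\Theta(\lambda)|=\mathcal N,\qquad\sup_{\lambda\ge0}\Theta(\lambda)e^{-\delta\lambda}=\mathcal N,\qquad\sup_{\lambda\ge\eta^2/\varepsilon^2}\frac1{\Theta(\lambda)}=\mathcal E.\tag{5.3}$$

Moreover $|\Theta(\zeta^2)|\le2^ne^{n\varepsilon|\operatorname{Im}\zeta|}$ for $\zeta\in\mathbb C$. For a function $F$ defined on $[2\rho,+\infty)$, we denote by $\Theta[F]$ the operator $(1_{[2\rho,+\infty)}\Theta F)(A)$.

**Lemma 5.3.** *Let $F$ be holomorphic in $\{|\lambda|>\rho\}$ and bounded there uniformly in $\varepsilon$. Let $O_1\subset O_2$ be open subsets of $\Omega$ with $\operatorname{dist}(O_1,\Omega\setminus O_2)>0$. Then, for small $\varepsilon$ and all $w\in L^2(\Omega)$,*

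$$\|\Theta[F]w\|_{L^2(O_1)}\le\mathcal E\|w\|_{L^2(O_2)}+\mathcal N\|w\|.$$

*Proof.* Write the Laurent decomposition $\Theta F=G+G_-$, where $G$ is entire and $G_-$ vanishes at infinity. We use the first estimate of (5.3). Cauchy's formula on the circle of radius $3\rho/2$ gives $|G_-|\le\mathcal N$ for $|\lambda|\ge2\rho$. On the circle of radius $3\rho$, it gives $|G|\le\mathcal N$ for $|\lambda|\le2\rho$. Therefore

$$\|\Theta[F]-G(A)\|_{L^2\to L^2}=\mathcal N,\qquad|G(\zeta^2)|\le C2^ne^{n\varepsilon|\operatorname{Im}\zeta|}.$$

So $G(A)$ has norm $\mathcal E$. By the Paley–Wiener–Schwartz theorem, the Fourier transform of the even function $\zeta\mapsto G(\zeta^2)$ is supported in $[-n\varepsilon,n\varepsilon]$. By finite propagation speed for $\cos(s\sqrt A)$, the operator $G(A)$ enlarges supports by at most $n\varepsilon$. Since $n\varepsilon\to0$, we have $1_{O_1}G(A)=1_{O_1}G(A)1_{O_2}$ for small $\varepsilon$. ∎

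### 5.4. Proof of Theorem 1.3

*Proof of (i).* Let $w$ be given by Lemma 5.2 (ii). By (4.2),

$$Z(t)=\big(\Theta[\beta e^{-tm}]w(t),\ \Theta[e^{-tm}]w(t)\big)$$

is an exact solution of the adjoint system. Lemma 5.3 with $(O_1,O_2)=(\omega,\omega^+)$ gives

$$\|\phi(t)\|_{L^2(\omega)}\le C\mathcal E+\mathcal Ne^{C/\varepsilon}=\mathcal E.$$

By (5.2) and (5.3), $e^{\alpha/\varepsilon}\le\|\Pi_\eta w(T)\|\le\mathcal E\|Z(T)\|$. So (2.2) gives $K\ge e^{\alpha/(2\varepsilon)}$ for small $\varepsilon$. This proves (i), because $\varepsilon$ is proportional to $\tau$.

*Proof of (ii).* Since $K$ is nonincreasing in time, we may assume $T=T_1+5\delta$, where $0<\delta\le1$, $VT_1>\sqrt2S$, and (1.4) holds for $S$ and some $\omega'$. We shift time and consider a solution $Z$ on $(-\delta,T_1+4\delta)$. Let $\mathcal O$ be the norm of $\phi$ in $L^2((-\delta,T_1+4\delta)\times\omega)$.

*Step 1. A rough bound.* Theorem 1.1 (i) on $(-\delta,0)$ gives $\|Z(0)\|\le e^{C/\varepsilon}\mathcal O$. Hence every term $\mathcal N\|Z(0)\|$ is at most $\mathcal O$ for small $\varepsilon$.

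*Step 2. High frequencies.* By (4.2) and (5.2), for $t\ge0$,

$$1_{A\ge2\rho}Z(t)=e^{-tm}\big(\beta w(t),w(t)\big)+e^{-t(A-a-m)}\big(w^s,-\tfrac bc\beta w^s\big).\tag{5.4}$$

Here $m=m(A)$, $\beta=\beta(A)$, the function $w$ solves (5.1), and $\|w(0)\|+\|w^s\|\le C\|Z(0)\|$. The function $y=\Theta[\beta]w$ also solves (5.1), and

$$y(t)=\Theta[e^{tm}]\phi(t)-\Theta[e^{-t(\lambda-a-2m)}]w^s.$$

For $t\ge\delta$, the last term has norm at most $\mathcal N\|Z(0)\|$ by (5.3). Lemma 5.3 with $(O_1,O_2)=(\omega',\omega)$, estimate (A.1) and Step 1 then give $\|y\|_{L^2((\delta,\delta+T_1)\times\omega')}\le\mathcal E\mathcal O$. By Lemma 5.2 (i), $\|y(T_1+\delta)\|\le\mathcal E\mathcal O$.

For $t\ge T_1+2\delta$ we have

$$\Pi_\eta w(t)=\Pi_\eta\,(\Theta\beta)^{-1}e^{-(t-T_1-\delta)z_0}\,y(T_1+\delta).$$

By (5.2) and (5.3), this multiplier is bounded by $\mathcal E\sup_{\lambda\ge0}\lambda e^{-\delta V\varepsilon\lambda}=\mathcal E$. The image under $\Pi_\eta$ of the last term in (5.4) has norm at most $\mathcal N\|Z(0)\|$. Hence

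$$\|\Pi_\eta Z(t)\|\le\mathcal E\mathcal O\qquad\text{for }t\ge T_1+2\delta.\tag{5.5}$$

*Step 3. Low frequencies.* We apply Lemma 5.1 to $(1-\Pi_\eta)Z$ on $[T_1+2\delta,T_1+3\delta]$, with $\theta=\eta/\varepsilon$. By (5.5), the observation of this solution is at most $\mathcal E\mathcal O$. Using (A.1) and (5.5) again, we get

$$\|Z(T_1+3\delta)\|\le e^{C\eta/\varepsilon}\mathcal E\mathcal O,$$

where $C$ does not depend on $\eta$.

*Step 4. Conclusion.* Lemma 3.2 on the last interval gives

$$\|Z(T_1+4\delta)\|\le C_\delta\mathcal O+C_\delta e^{-\alpha_\delta/\tau}e^{C\eta/\varepsilon}\mathcal E\mathcal O.$$

We fix $\eta$ so small that $C\eta/\varepsilon\le\alpha_\delta/(2\tau)$. The last coefficient then tends to $0$ with $\tau$, which proves (ii).

*Proof of (iii).* In these geometries, (1.4) holds as soon as every generalized ray of length $2S$ meets $\omega'$ [BLR]. Let $S>\mathcal L$. If $N=1$, choose $\omega'\subset\subset\omega$ with $\sup_x\operatorname{dist}(x,\omega')<S$. In the ball we have $\mathcal L=r_1$, and we choose $\omega'=\{r'<|x|<r_2\}$ with $r_1<r'<\min(S,r_2)$. In both cases every ray of length $2S$ meets $\omega'$. Hence $\mathcal S\le\mathcal L$, and (iii) follows from (i) and (ii). ∎

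## 6. The Neumann system without a sign condition

*Proof of Theorem 1.6.* For the positive statements we may assume $T\le1$.

*Case 1: $d<0$.* This follows from Theorem 1.1 (i), since $\tau/\sigma\le1$.

*Case 2: $d=b=0$.* The pair $e^{-t}(u,\tau v)$ solves (1.2) with parameters $(1,\sigma/\tau)$, coefficients $(a-1,0,c,-1)$ and control $e^{-t}h$. Its initial $L^2$ norm is at most $\|(u_0,v_0)\|_\tau$. So Case 1 applies.

*Case 3: $d=0$ and $bc<0$.* The coupling terms cancel in the derivative of $|b|\|\phi\|_{L^2}^2+|c|\tau\|\psi\|_{L^2}^2$. Since $\sigma\ge\tau$, the mode of $Y$ with eigenvalue $\lambda$ satisfies

$$\|Y_\lambda(t)\|_\tau\le Ce^{-\lambda(t-s)}\|Y_\lambda(s)\|_\tau,\qquad0\le s\le t\le1.$$

Let $1/\theta\le l\le1/2$. We apply Lemma 5.1 on $[l,2l]$ to the modes $\lambda\le\theta^2$, and we use this decay for the other modes. This gives

$$\|Y(2l)\|_\tau\le e^{C\theta}\big(\|\phi\|_{L^2((0,2l)\times\omega)}+e^{-\theta^2l}\|Y(0)\|_\tau\big).$$

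With $l=(C+1)/\theta$ and $\theta$ large, we obtain (2.3) on intervals of length $2(C+1)/\theta$, with an $L^2$ observation. We run the iteration of Section 3.2 with $1/\theta$ in place of $\ell(\theta)$. The $k$-th control has $L^2$ norm at most $e^{C_1\theta_k-C_2(\theta_k-\theta_0)}\|X(0)\|_\tau$. These norms are summable, uniformly in $(\tau,\sigma)$.

*Case 4: $d>0$, or $d=0$ and $bc>0$.* The obstruction for $d>0$ was observed in [HSLB]. In both situations, the equation $(\varrho-a)(\tau\varrho-d)=bc$ has a real root $\varrho$ that tends to $+\infty$ as $\tau\to0$. The functions $\phi=e^{\varrho t}$ and $\psi=(\varrho-a)\phi/c$ solve (2.1) for every $\sigma$. Then (2.2) gives $K\ge\sqrt{2\varrho}$. ∎

## 7. Comments and open questions

### 7.1. Other boundary conditions and geometries

Theorem 1.1 gives a positive and finite minimal time on the curves $\sigma=\kappa^2\tau^2$ for constant coefficients, for all boundary conditions and every control region that is not dense. Theorem 1.3 identifies this time only when $\mathcal B_1=\mathcal B_2$ and $\mathcal S=\mathcal L$. It says nothing about $T=T_*$.

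We expect a different value for mixed conditions. A fast mode then violates the boundary condition of $\phi$, and the correction travels through the first equation, whose diffusivity is not small. Heuristically, the boundary becomes visible from $\omega$.

**Open question 7.1.** For $N=1$ and $\mathcal B_1\ne\mathcal B_2$, is $T_*$ given by the formula of Theorem 1.3, with $\mathcal L$ replaced by $\sup_x\operatorname{dist}(x,\omega\cup\partial\Omega)$?

### 7.2. Variable coefficients and larger systems

Our lower bounds use constant coefficients. We do not know whether a coupling $b(t,x)$ can make the cost uniform below the scale $\sigma=\tau^2$. With several fast species, $q$ becomes a matrix, and the proof of Lemma 2.2 does not apply as it stands when this matrix is not symmetric.

## Appendix A. Energy estimates

Assume (H). Let $X=(u,v)$ solve (1.2) with $h1_\omega$ replaced by $F$, and with a source $G$ added to the second equation. There is $C=C(M)$ such that

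$$\sup_{[0,T]}\|X\|_\tau+\|X\|_{L^2(Q_T)}+\sqrt\sigma\|\nabla v\|_{L^2(Q_T)}\le Ce^{CT}\big(\|X(0)\|_\tau+\|(F,G)\|_{L^2(Q_T)}\big),\tag{A.1}$$

$$\|X\|_{L^\infty(Q_T)}\le Ce^{CT}\big(\|X(0)\|_{L^\infty}+\|(F,G)\|_{L^\infty(Q_T)}\big),\tag{A.2}$$

and, for $s<t$,

$$|v(t)|\le e^{-\frac{t-s}{M\tau}}\,e^{\frac{\sigma(t-s)}\tau\Delta}|v(s)|+M\|cu+G\|_{L^\infty((s,t)\times\Omega)}.\tag{A.3}$$

The semigroup in (A.3) carries the boundary condition $\mathcal B_2$.

Indeed, multiplying the equations by $u$ and $v$ gives

$$\frac12\frac d{dt}\|X\|_\tau^2+\sigma\|\nabla v\|_{L^2}^2+\frac1{2M}\|v\|_{L^2}^2\le C\|u\|_{L^2}^2+C\|(F,G)\|_{L^2}^2,$$

and (A.1) follows from Gronwall's lemma. The right side of (A.3) is a supersolution of the second equation, so (A.3) follows by comparison. We obtain (A.2) by inserting (A.3) in Duhamel's formula for $u$ and using Gronwall's lemma again. The lower bound on $|c|$ is not used, so these estimates also hold for (2.1).
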